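# Discovering Nested Communities with Multiple Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of nested communities describes how the weights of a graph decay around one source. Tatti and Gionis, who introduced the problem of finding such a sequence, suggested extending it to several sources. We study the extension with $r$ overlapping sequences, in which each pair of vertices is explained by the tightest community containing it. This is matrix factorization of rank $r$ over the max–min semiring.

We give an algorithm that runs in time $n^{O(r2^r)}$ and minimizes the maximum error within a factor of $2r+5$, for arbitrary weights and any number of communities per sequence. In particular, for every fixed $r$ we can decide in polynomial time whether a matrix has max–min rank at most $r$. Assuming the Exponential Time Hypothesis, we show that the exponent must be exponential in $r$. Under the same hypothesis the least-squares score is much harder: for every fixed $r\ge 73$, no polynomial-time algorithm approximates it within a factor of $n^{o(1)}$.

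## 1 Introduction

A community rarely has one correct boundary. For this reason Tatti and Gionis [16] proposed to describe the surroundings of a source set by a sequence of communities, each larger and looser than the one before. They closed their paper with two possible extensions: several source sets, and trees of communities.

Both extensions lead to the same model. We keep $r$ sequences, let them overlap freely, and give every community a level. The predicted weight of a pair is the highest level of a community that contains it. A tree with $r$ leaves gives $r$ sequences with a common source.

The model is also a classical matrix factorization, with addition and multiplication replaced by maximum and minimum [12]. The first question about a factorization is whether it can be computed when the rank is fixed. The answer is positive for nonnegative and for Boolean matrices [1, 10], while in tropical algebra the problem is NP-hard from rank seven on [14]. To our knowledge the question has not been answered for max–min algebra.

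We show that the answer is positive, and that it survives bounded noise. If some $r$ sequences predict every weight within $\eta$, then in time $n^{O(r2^r)}$ we find $r$ sequences that predict every weight within $(2r+5)\eta$. The reason is structural. At this loss, every community can be taken to be the intersection of at most $2^{r+1}$ vertex neighborhoods, however long the sequences are.

We then prove two limits, both under the Exponential Time Hypothesis. First, an exact fit cannot be found in time $f(r)\,n^{2^{o(r)}}$, so the correct exponent is $2^{\Theta(r)}$. Second, for every fixed $r\ge73$, the least-squares score of Tatti and Gionis cannot be approximated within $n^{o(1)}$ in polynomial time. This contrasts with Boolean matrices, where every fixed rank admits an approximation scheme [2, 9].

Section 2 fixes notation and Section 3 defines the problems. Section 4 contains the algorithm and the lower bounds. We review earlier work in Section 5 and list what remains open in Section 6.

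## 2 Preliminaries

We are given a set $V$ of $n\ge2$ vertices and a rational weight $w(e)=w(u,v)$ for every unordered pair $e=\{u,v\}$ of distinct vertices. Missing edges have weight zero. Running times omit a factor polynomial in the bit length of the weights. We write $[r]=\{1,\dots,r\}$.

A *neighborhood* is a set of the form
$$\{u\ne v : w(u,v)\ge \tau\},$$
with or without the vertex $v$ added. There are at most $2n^2$ neighborhoods. The intersection of an empty collection of sets is $V$.

A *chain* is a family $Y=(Y(t))_{t\in\mathbb R}$ of subsets of $V$ such that $Y(t)\subseteq Y(s)$ whenever $s\le t$.

We use two known consequences of the Exponential Time Hypothesis (ETH). There is a $\delta>0$ such that 3-colorability of graphs with $s$ vertices cannot be decided in time $O(2^{\delta s})$ [11]. Also, for no computable $f$ can we decide in time $f(\kappa)m^{o(\kappa)}$ whether a graph with $m$ vertices has a clique of size $\kappa$ [6].

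## 3 Nested Communities with Multiple Sources

Let $S_1,\dots,S_r\subseteq V$ be source sets and let $k\le n$. The source sets may overlap or be empty, and a source may belong to communities of the other sequences.

**Definition 1.** A *model* $\mathcal M$ consists, for each $j\in[r]$, of communities
$$S_j\subseteq V_{j1}\subseteq\dots\subseteq V_{jk}=V$$
with real *levels* $\lambda_{j1}\ge\dots\ge\lambda_{jk}$. Its prediction is
$$M(u,v)=\max\{\lambda_{ji} : u,v\in V_{ji}\}.$$

Communities may repeat, so $k=n$ places no restriction on the sequences. We will use one simple fact several times: applying a nondecreasing function $\phi$ to all levels changes $M$ into $\phi\circ M$.

We measure the fit in two ways.

**Problem 1 (MaxError).** Given $w$, the source sets, and $k$, find a model minimizing $\mathrm{err}(\mathcal M)=\max_e|w(e)-M(e)|$.

**Problem 2 (SquaredError).** Given the same input, find a model minimizing $q(\mathcal M)=\sum_e (w(e)-M(e))^2$.

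For $r=1$ and a single source vertex, Problem 2 is the problem of [16] in the form addressed by their algorithm, where segment densities decrease. A model with error zero is *exact*.

Both problems have a *matrix version*. Here $V$ consists of the rows and columns of a matrix, only row–column pairs are scored, the source sets are empty, and $k=n$. An exact model is then the same as a factorization
$$w(u,v)=\max_{j\in[r]}\min(x_{uj},y_{jv}).$$
The least such $r$ is the *max–min rank*, also called the Schein rank of a fuzzy matrix.

It is not enough to cover each threshold graph by cliques separately. Take vertices $a_i,b_i$ with $w(a_i,b_i)=-2i$, and give all pairs with indices $i\neq i'$ the weight $-2\max(i,i')-1$. Every threshold graph is covered by two cliques. Yet an exact model needs $n/2$ sequences, because a sequence that explains two of the pairs $a_ib_i$ overestimates the weights between them.

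## 4 An Algorithm for Multiple Sources

We first show that a small family of candidate communities suffices. We then search this family by dynamic programming. The last subsection proves the lower bounds.

### 4.1 Communities and Neighborhoods

Let $\mathcal F$ be the family of intersections of at most $2^{r+1}$ neighborhoods.

**Proposition 1.** *If there is a model with maximum error $\eta$, then there is a model with maximum error at most $(2r+5)\eta$ whose communities all belong to $\mathcal F$.*

Fix a model with maximum error $\eta$ and prediction $M$, and set $g=2(r+2)\eta$. Call two chains $Y$ and $Z$ *$h$-compatible* if
$$M(u,v)\ge t-h\qquad\text{for all } t\in\mathbb R,\ u\in Z(t),\ v\in Y(t).$$
The case $u=v$ is included. The proof rests on the following lemma.

**Lemma 1.** *For every chain $Y$ there is a chain $Y^*$ such that*

1. *each $Y^*(t)$ is an intersection of at most $2^r$ neighborhoods;*
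2. *if a chain $Z$ is $0$-compatible with $Y$, then $Z(t)\subseteq Y^*(t)$ for all $t$;*
3. *$Y^*$ is $g$-compatible with $Y$.*

*Proof.* Let $X_j(t)$ be the largest community of sequence $j$ with level at least $t$, or the empty set if there is none. The *type* of $v$ at $t$ is $\theta_v(t)=\{j : v\in X_j(t)\}$. Thus $M(u,v)\ge t$ exactly when $\theta_u(t)$ and $\theta_v(t)$ intersect. For $\theta\subseteq[r]$ write $W_\theta(t)=\bigcup_{j\in\theta}X_j(t)$. For this proof, set $w(v,v)=M(v,v)$.

Let $\Gamma=2\eta\mathbb Z$ if $\eta>0$, and $\Gamma=\mathbb R$ if $\eta=0$. Call $v$ *steady* at $s$ if $\theta_v(s)=\theta_v(s-2\eta)$.

Consider $s\in\Gamma$ and $\theta\subseteq[r]$. If $Y(s)$ contains a vertex that is steady at $s$ and has type $\theta$ there, choose one such vertex $v$ and define the neighborhood
$$K(s,\theta)=\{u : w(u,v)\ge s-\eta\}.$$
Otherwise leave $K(s,\theta)$ undefined.

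Every $u$ with $M(u,v)\ge s$ belongs to this set, and every member satisfies $M(u,v)\ge s-2\eta$. Since $v$ has type $\theta$ at both levels,
$$W_\theta(s)\subseteq K(s,\theta)\subseteq W_\theta(s-2\eta).\tag{1}$$
Let $Y^*(t)$ be the intersection of all defined sets $K(s,\theta)$ with $s\le t$. This is a chain.

If $s'<s$ are in $\Gamma$, then $s'\le s-2\eta$. By (1), $K(s,\theta)\subseteq K(s',\theta)$ whenever both are defined. So the sets with a given $\theta$ are totally ordered by inclusion, and only the smallest matters in the intersection. This proves the first claim.

For the second claim, let $u\in Z(t)$, and let $v\in Y(s)$ be the vertex chosen for some $K(s,\theta)$ with $s\le t$. Then $u\in Z(s)$, so $M(u,v)\ge s$, and hence $u\in K(s,\theta)$.

For the third claim, let $u\in Y^*(t)$ and $v\in Y(t)$. We first find $s\in\Gamma$ at which $v$ is steady and
$$t-g\le s-2\eta\le s\le t.$$
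If $\eta=0$, take $s=t$. Otherwise consider the $r+2$ largest points of $\Gamma$ that do not exceed $t$. They are all greater than $t-g$. The types of $v$ at these points are nested subsets of $[r]$, so two consecutive types are equal, and this gives $s$.

Since $v\in Y(s)$, the set $K(s,\theta)$ is defined for $\theta=\theta_v(s)$, and it contains $u$. By (1), $u\in W_\theta(s-2\eta)$. Therefore $M(u,v)\ge s-2\eta\ge t-g$. ∎

One application of the lemma enlarges a sequence, but two added vertices may be incompatible with each other. A second application repairs this.

*Proof (Proposition 1).* Fix $j$ and let $X=X_j$. This chain is $0$-compatible with itself, so $A=X^*$ satisfies $X(t)\subseteq A(t)$ for all $t$.

The chains $A$ and $X$ are $g$-compatible. Hence the shifted chains $A'(t)=A(t+g)$ and $X'(t)=X(t+g)$ are $0$-compatible. It follows that $B=(A')^*$ satisfies $X(t)\subseteq B(t-g)$. Define
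$$U_j(t)=A(t)\cap B(t-g).$$
Then $U_j$ is a chain, its sets belong to $\mathcal F$, and $X_j(t)\subseteq U_j(t)$. If $u,v\in U_j(t)$, then $u\in B(t-g)$ and $v\in A'(t-g)$, so
$$M(u,v)\ge t-2g.\tag{2}$$

Replace each community $V_{ji}$ by $U_j(\lambda_{ji})$ and give it the level $\lambda_{ji}-g$. The new communities are nested and contain the old ones, so they form a model with the same sources and the same $k$. Let $M'$ be its prediction. Containment gives $M'\ge M-g$, and (2) gives $M'\le M+g$. The error is at most $\eta+g=(2r+5)\eta$. ∎

### 4.2 Algorithm for Discovering the Sequences

We can now state the main result.

**Theorem 1.** *MaxError can be approximated within a factor of $2r+5$ in time $n^{O(r2^r)}$. In particular, an exact model is found within this time whenever one exists.*

It remains to restrict the levels.

**Lemma 2.** *For every model $\mathcal M$ there is a number $\varepsilon\in[0,\mathrm{err}(\mathcal M)]$ of the form $(w(e)-w(e'))/2$ with the following property. The communities of $\mathcal M$ can be given levels of the form $w(e)-\varepsilon$ so that the maximum error is at most $\varepsilon$.*

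*Proof.* Let $\varepsilon$ be the maximum of $(w(e)-w(e'))/2$ over all $e,e'$ with $M(e)\le M(e')$. Then $0\le\varepsilon\le\mathrm{err}(\mathcal M)$. Let $\phi(t)$ be the largest value $w(e)-\varepsilon$ with $M(e)\le t$, or $\min_e w(e)-\varepsilon$ if there is no such $e$. The function $\phi$ is nondecreasing, and $|\phi(M(e'))-w(e')|\le\varepsilon$ for every $e'$. Apply it to all levels. ∎

**Algorithm outline:** Sweep–levels

1. List the family $\mathcal F$. Try the nonnegative values $\varepsilon=(w(e)-w(e'))/2$ in increasing order.
2. Let $t_1>\dots>t_h$ be the distinct values $w(e)-\varepsilon$.
3. Consider tuples $(U_1,\dots,U_r)$ in which each $U_j$ is empty or is a member of $\mathcal F$ containing $S_j$. A tuple *covers* a pair if some $U_j$ contains it. It is *valid at $t_i$* if it covers every pair with $w(e)-\varepsilon\ge t_i$ and no pair with $w(e)+\varepsilon<t_i$.
4. Search for valid tuples at $t_1,\dots,t_h$ that grow coordinatewise, end with $(V,\dots,V)$, and use at most $k$ distinct nonempty sets in each coordinate. Stop at the first $\varepsilon$ for which they exist.

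*Proof (Theorem 1).* Given the tuples of step 4, assign each nonempty set the first level at which it appears in its coordinate. Validity says precisely that the resulting model has maximum error at most $\varepsilon$. Conversely, a model with communities in $\mathcal F$, levels among the $t_i$, and error at most $\varepsilon$ gives such tuples. By Proposition 1 and Lemma 2, the algorithm stops with $\varepsilon$ at most $2r+5$ times the optimum.

Step 4 is a reachability problem in a layered digraph. A node consists of a valid tuple and $r$ counters, which record the numbers of nonempty sets used so far. Since $|\mathcal F|\le(2n^2+1)^{2^{r+1}}$, each layer has $n^{O(r2^r)}$ nodes. There are at most $n^2$ layers and $n^4$ values of $\varepsilon$. ∎

**Corollary 1.** *Theorem 1 also holds in the matrix version. For every fixed $r$, we can decide in polynomial time whether a matrix has max–min rank at most $r$.*

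*Proof.* Lemma 1 holds, with the same proof, when $Y$ consists of columns and $Y^*,Z$ consist of rows, or the other way around. In the proof of Proposition 1, let $X$ be the column part of $X_j$ and define $A$ and $B$ as before. Then $A(t)$ contains the rows of $X_j(t)$ and $B(t-g)$ contains its columns. Set $U_j(t)=A(t)\cup B(t-g)$. Inequality (2) holds for row–column pairs. We run the algorithm on the $n^{O(2^r)}$ sets of this form. ∎

The output of Theorem 1 also approximates SquaredError within $\binom n2(2r+5)^2$, because $\mathrm{err}^2\le q\le\binom n2\mathrm{err}^2$.

The next three results limit how far these guarantees can be improved. They hold with $k=n$, nonnegative integer weights, and distinct singleton sources. They also hold in the matrix version. We prove them in Section 4.3.

**Proposition 2.** *For every fixed $r\ge3$, it is NP-hard to approximate MaxError within any factor smaller than $2$.*

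**Theorem 2.** *Deciding whether an exact model exists is W[1]-hard with parameter $r$. Under ETH, it cannot be done in time $f(r)\,n^{2^{o(r)}}$ for any computable $f$.*

**Theorem 3.** *Assume ETH and fix $r\ge73$.*

1. *There is a $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, SquaredError cannot be approximated within $n^\varepsilon$ in time $O(n^{c/\varepsilon})$. In particular, no polynomial-time algorithm has ratio $n^{o(1)}$.*
2. *SquaredError cannot be approximated within any constant in time $n^{o(\log n/\log\log n)}$.*

### 4.3 Hardness of Fitting Several Sequences

All three reductions encode graph coloring. Each node of a graph becomes a pair of vertices, and its color is the sequence that explains the pair.

*Proof (Proposition 2).* Given a graph $H$, create vertices $a_i,b_i$ for each node $i$, and $r$ sources. Set $w(a_i,b_i)=2$, set $w(a_i,b_{i'})=0$ for adjacent $i,i'$, and give all other pairs weight $1$.

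Suppose that $H$ is $r$-colorable. Let sequence $j$ have its source and the vertices of color class $j$ at level $3/2$, and $V$ at level $1/2$. The error is $1/2$.

Conversely, suppose that a model has error below $1$. Color $i$ by a sequence that contains $a_i$ and $b_i$ at a level above $1$. Adjacent nodes receive different colors. For the matrix version, take the $a_i$ as rows and the $b_i$ as columns. ∎

The two theorems share one reduction from Clique. Let $G_0$ be a graph on $\{0,\dots,m\}$ with at least one edge, and let $\kappa\ge2$.

**Selections.** We build a list of *groups*, each of which is a list of *options*. Some pairs of options *conflict*. A *selection* takes one option from each group and has no conflicts.

The list begins with, for each pair $\ell<\ell'$ in $[\kappa]$, a *check* group followed by four *reader* groups. It continues with, for each $\ell\in[\kappa]$, the *counter* groups
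$$C_{\ell,m},\ \bar C_{\ell,m},\ C_{\ell,m-1},\ \bar C_{\ell,m-1},\ \dots,\ C_{\ell,1},\ \bar C_{\ell,1}.$$
We call the $2\kappa$ groups $C_{\ell,m}$ and $\bar C_{\ell,m}$ *registers*.

Options of readers and counters have a *value*, and they are listed by nondecreasing value. An option *requires* $Z\ge a$ of a later group $Z$ if it conflicts with every option of $Z$ whose value is below $a$. The options and conflicts are as follows.

- The group $C_{\ell,i}$ has an option $(a,b)$ of value $a+b$ for each integer $0\le a<i$ and each $b\in\{0,1\}$. If $i>1$, this option requires $C_{\ell,i-1}\ge a$. The barred groups are defined in the same way. Options with $b=1$ in $C_{\ell,i}$ conflict with options with $b=1$ in $\bar C_{\ell,i}$.
- The four readers of $\ell<\ell'$ are attached to $C_{\ell,m}$, $\bar C_{\ell,m}$, $C_{\ell',m}$, and $\bar C_{\ell',m}$, respectively. A reader has an option of each value $a\in\{0,\dots,m\}$, which requires its register to be at least $a$.
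- The check has an option for each ordered pair $(a,a')$ of adjacent vertices of $G_0$. It requires the four readers to be at least $a$, $m-a$, $a'$, and $m-a'$, respectively.

**Lemma 3.** *A selection exists if and only if $G_0$ has a clique of size $\kappa$.*

*Proof.* In a selection, the values chosen in $C_{\ell,i}$ and $\bar C_{\ell,i}$ sum to at most $i$, by induction on $i$. Let $c_\ell$ and $\bar c_\ell$ be these values for $i=m$. If the check of $\ell<\ell'$ selects $(a,a')$, then $a\le c_\ell$ and $m-a\le\bar c_\ell$. Hence $a=c_\ell$, and likewise $a'=c_{\ell'}$. So $c_1,\dots,c_\kappa$ are pairwise adjacent.

Conversely, let $c_1,\dots,c_\kappa$ be a clique. Take $b=1$ in $C_{\ell,i}$ exactly for $i\le c_\ell$, and in $\bar C_{\ell,i}$ exactly for $i>c_\ell$. Let $a$ be the value chosen at index $i-1$, or $0$ for $i=1$. Each reader copies the value of its register, and each check selects $(c_\ell,c_{\ell'})$. ∎

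**Colorings.** Duplicate options, keeping the order by value, so that every group has odd size at least three. We distinguish six *kinds* of groups: checks, readers, and four kinds of counters, according to the bar and the parity of $i$. Conflicts occur only between different kinds.

Define a graph $H$ on the options. Join conflicting options, and join the options of each group into a cycle in their listed order. Add a clique of 13 *palette* nodes, consisting of a node $p_0$ and two nodes for each kind. Join each option to the ten palette nodes of the other kinds.

In a proper 13-coloring, an option has the color of $p_0$ or one of the two colors of its kind. An odd cycle needs all three, so the options colored like $p_0$ contain a selection. Conversely, given a selection, we color it like $p_0$ and color each remaining path with the two colors of its kind. We call this coloring *standard*. Thus $H$ is 13-colorable if and only if $G_0$ has a clique of size $\kappa$.

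**Labels.** Number the nodes of $H$ as $1,\dots,N$, with the palette first and then the options in order. We have $N=O(\kappa^2m^2)$.

We now describe the edges with few labels. A node *asks* for some labels, and it *holds* some labels, each up to a specified later node. Nodes $i<i'$ are adjacent exactly when $i'$ asks for a label that $i$ holds up to $i'$ or beyond.

- Each palette node holds its own label up to node $N$. Its later neighbors ask for that label.
- Every option asks for *next*. Every option except the last of its group holds *next* up to the following node.
- The last option of each group asks for *close*, and the first option holds *close* up to that last option.
- Options with $b=1$ in barred groups ask for *carry*. Options with $b=1$ in $C_{\ell,i}$ hold *carry* up to the end of $\bar C_{\ell,i}$.
- Each reader or counter group $Z$ has a *group label*, for which all its options ask. An option requiring $Z\ge a$ holds this label up to the last option of $Z$ with value below $a$, if there is one.

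Readers use four group labels, according to their position after the check. Counters other than registers use four further labels, according to their kind. Each register has a private label. No group label is held across a different group with the same label, so these rules give exactly $H$. Each node holds at most 6 labels and asks for at most 14.

Let $H^+$ be the graph obtained when all registers share one label. Number the registers $1,\dots,2\kappa$ in list order. Then $H^+$ contains $H$, and every additional edge joins an option of a reader of some register $p$ to an option of a register $p'<p$.

**Weights.** Let $H'$ be $H$ or $H^+$, with its labels, and let $T=2N+1$. It is convenient to refer to the level $T-t$ as *time* $t$. Communities then grow with time, and two vertices *meet* when they first share a community.

Create vertices $a_i,b_i$ for each node $i$, and add a new label $*$. For integer times $t\ge2i$ we define two shrinking sets of labels.

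- The set $P_i(t)$ contains each label that $i$ holds up to a node $i'$ with $2i'\ge t$. It also contains $*$ if $t=2i$.
- The set $Q_i(2i)$ consists of $*$ and the labels for which $i$ asks. For $t>2i$ we set $Q_i(t)=\emptyset$.

Choose a family $\mathcal L$ of sets of labels with the following property. Whenever one of the sets $P_i(t)$ is disjoint from one of the sets $Q_{i'}(t')$, some $L\in\mathcal L$ contains the former and avoids the latter.

We define *background* sequences over the times $0,\dots,T$. For each $L\in\mathcal L$ there is a sequence that contains, at time $t$,
$$\{a_i : t\ge2i,\ P_i(t)\subseteq L\}\ \cup\ \{b_i : t\ge2i,\ Q_i(t)\cap L=\emptyset\}.$$
One more sequence contains all the $a_i$ from time $0$, and another contains all the $b_i$ from time $0$. We may also add padding sequences that contain none of these vertices. Let $\rho$ be the number of background sequences, and set $r=\rho+13$.

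Each background sequence receives two new vertices, its *guards*, which belong to it from time $0$ and to no other sequence. Finally, $r$ source vertices belong to all sequences from time $0$. These rules apply before time $T$. At time $T$, every sequence contains every vertex.

In the background, $a_i$ and $b_{i'}$ meet at the first time $t\ge2\max(i,i')$ at which $P_i(t)$ and $Q_{i'}(t)$ are disjoint. This time is
$$\begin{cases}2i'+1 & \text{if } i=i', \text{ or if } i<i' \text{ are adjacent in } H',\\ 2\max(i,i') & \text{otherwise.}\end{cases}\tag{3}$$
Let $w$ be the prediction of the background, with one change: each pair $a_ib_i$ must meet at time $2i$.

Call a pair *critical* if it contains a guard, if it is a pair $a_ib_i$, or if it is a pair $a_ib_{i'}$ with $i<i'$ adjacent in $H$.

**Lemma 4.**

1. *Every assignment of 13 colors to the nodes gives a model with $r$ sequences. Its error is $1$ on the pairs $a_ib_{i'}$ for which $i<i'$ is a monochromatic edge of $H'$, and $0$ on all other pairs.*
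2. *If a model with $r$ sequences has error below $1/2$ on every critical pair, then $H$ is 13-colorable.*

*Proof.* For the first claim, add one sequence per color to the background. It starts with the sources, receives $a_i$ and $b_i$ at time $2i$ for each node $i$ of that color, and receives everything at time $T$. Pairs $a_ia_{i'}$, pairs $b_ib_{i'}$, and pairs containing a source already meet at time $0$. So the only effect is that $a_i$ and $b_{i'}$ meet at time $2\max(i,i')$ when $i$ and $i'$ have the same color. The claim follows from (3).

For the second claim, round all levels to the nearest integer. The model is now exact on critical pairs. For each background sequence $j$, some sequence $\sigma(j)$ of the model contains both guards of $j$ at time $0$. Guards of different sequences meet only at time $T$, so $\sigma$ is injective.

Suppose that $\sigma(j)$ contained both $a_i$ and $b_i$ at time $2i<T$. Both would have met the guards of $j$ by then, so both would belong to background sequence $j$ at that time. This contradicts (3). Hence one of the other 13 sequences contains $a_i$ and $b_i$ at time $2i$, and we use it as the color of $i$.

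If nodes $i<i'$ adjacent in $H$ had the same color, the critical pair $a_ib_{i'}$ would meet by time $2i'$. This again contradicts (3). ∎

For the matrix version, let the rows be the $a_i$ and one guard of each background sequence. Let the columns be the $b_i$ and the remaining guards. The proof of the second claim needs only row–column pairs, so Lemma 4 and the two proofs below apply unchanged.

*Proof (Theorem 2).* Take $H'=H$. By Lemma 4, an exact model exists if and only if $G_0$ has a clique of size $\kappa$.

There are $O(\kappa)$ labels, and $|P_i(t)|\le7$ and $|Q_i(t)|\le15$. So there are $\kappa^{O(1)}$ possible disjoint pairs of such sets. A uniformly random set of labels contains the first set of a pair and avoids the second with probability at least $2^{-22}$. By the union bound, a suitable family $\mathcal L$ of size $O(\log\kappa)$ exists. Exhaustive search finds one in time depending only on $\kappa$.

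Thus $r=O(\log\kappa)$ and $n=O(\kappa^2m^2)$, which proves W[1]-hardness. An algorithm with running time $f(r)n^{2^{o(r)}}$ would solve Clique in time $f'(\kappa)m^{o(\kappa)}$. ∎

For the last theorem, the number of sequences must not depend on $\kappa$. We let the registers share a label, and we use multiplicities to make the additional edges cheap.

*Proof (Theorem 3).* Take $H'=H^+$, and let $\mathcal L$ consist of the complements of the sets $Q_i(t)$.

The labels for which an option asks are determined by its kind, its group label, and whether it asks for *close* and *carry*. There are at most 11 combinations of kind and group label: one for checks, four for readers, two for registers, and four for the other counters. Counting also the palette nodes and the empty set, we get $|\mathcal L|\le 44+13+1=58$. With padding, the construction therefore works for every $r\ge58+2+13=73$.

Let $D\ge2$ be an integer. Replace vertices by copies as follows.

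- If $i$ is an option of a reader of register $p$, then $a_i$ has $D^{2\kappa-p}$ copies.
- If $i$ is an option of register $p$, then $b_i$ has $D^{p}$ copies.
- Each source has one copy, and every other vertex has $D^{2\kappa}$ copies.

Copies inherit their weights, and two copies of the same vertex meet at time $0$. The instance has $n\le N'D^{2\kappa}$ vertices, where $N'=2N+3r$.

Suppose that $G_0$ has a clique of size $\kappa$. Apply Lemma 4 to a standard coloring and treat all copies of a vertex alike. Every vertex lies in some community at time $0$, so two copies of one vertex incur no error. A monochromatic edge of $H^+$ must join the selected option of a reader of some register $p$ to the selected option of a register $p'<p$. There are at most $4\binom\kappa2\cdot2\kappa\le4\kappa^3$ such edges, and each accounts for $D^{2\kappa-p+p'}$ pairs. Hence this model has
$$q\le4\kappa^3D^{2\kappa-1}.$$

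Now suppose that some model has $q<D^{2\kappa}/4$. Every critical pair accounts for at least $D^{2\kappa}$ pairs of copies. Indeed, either one of its vertices has $D^{2\kappa}$ copies, or it comes from an edge between a reader and its own register. Keep one uniformly random copy of each vertex, independently. The expected sum of squared errors on critical pairs is below $1/4$, so for some choice each of these errors is below $1/2$. By Lemma 4, $G_0$ has a clique of size $\kappa$.

Consequently, an approximation with ratio $\alpha$ decides Clique whenever
$$D>16\kappa^3\alpha.\tag{4}$$

It remains to choose the parameters. Given a 3-coloring instance with $s$ vertices, split them into $\kappa$ nearly equal parts. Let the vertices of $G_0$ be the proper 3-colorings of the parts, and join compatible colorings of different parts. Cliques of size $\kappa$ correspond to proper 3-colorings, and $m\le\kappa3^{\lceil s/\kappa\rceil}$. If $G_0$ has no edge, we reject at once.

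For the first claim, let $\varepsilon\le1/8$ and set
$$\kappa=\lfloor1/(4\varepsilon)\rfloor,\qquad D=\lceil(17\kappa^3N'^{\,\varepsilon})^2\rceil.$$
Then $n^\varepsilon\le N'^{\,\varepsilon}\sqrt D$, so (4) holds for $\alpha=n^\varepsilon$. For fixed $\varepsilon$ we have
$$n=O(N'^{\,2})=O(3^{4s/\kappa})=O(3^{32\varepsilon s}).$$
Building the instance and running an algorithm with running time $O(n^{c/\varepsilon})$ takes $2^{O((c+\varepsilon)s)}$ time, with an absolute constant in the exponent. This contradicts ETH when $c$ and $\varepsilon$ are small.

For the second claim, let $\alpha$ be a constant, and set $\kappa=\lceil\sqrt{s/\log s}\rceil$ and $D=\lceil17\kappa^3\alpha\rceil$. Then $\log n=O(\sqrt{s\log s})$, and a running time of $n^{o(\log n/\log\log n)}$ is $2^{o(s)}$. ∎

## 5 Related Work

**Nested communities.** Tatti and Gionis [16] find the best single sequence for a given vertex order, and they obtain the order by a peeling heuristic. Density-friendly decomposition [15] computes a single chain of subgraphs based on average degree. Neither method fits several overlapping sequences. The extension to several sources is only suggested in [16], and Definition 1 is our formalization of it.

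**Fuzzy matrices.** The max–min rank was studied by Kim and Roush [12]. Replacing one factor by the largest factor compatible with the other is the residuation of Sanchez [13], and Belohlavek [4] showed that such maximal factors suffice for optimal decompositions. The operation $Y\mapsto Y^*$ is based on this idea. What Lemma 1 adds is that $2^r$ neighborhoods describe each level, and that the descriptions stay nested under noise.

**Factorizations of fixed rank.** For weights in $\{0,1\}$, an exact model is a cover by cliques or bicliques. This problem is NP-hard when $r$ is part of the input [8], and it is fixed-parameter tractable in $r$ [10]. For clique covers, ETH forces a doubly exponential dependence on $r$ [7]. Theorem 2 shows that with general weights the dependence moves into the exponent of $n$.

Boolean matrices of fixed rank admit approximation schemes [2, 9]. Under ETH, Theorem 3 rules out their extension to max–min algebra. Exact nonnegative factorization is polynomial for fixed rank [1], whereas tropical factorization is NP-hard for every fixed rank of at least seven [14].

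**Graphs with structured neighborhoods.** Dynamic programming over sets described by a few neighborhoods is familiar from the work of Belmonte and Vatshelle [3]. Our labeled graphs resemble graphs of bounded linear mim-width, for which Bodlaender et al. [5] proved parameterized hardness of coloring. Encoding colors as the cliques of a cover goes back to the first hardness proofs for clique covers [8]. We do not use the results of these papers in our proofs.

## 6 Concluding Remarks

For any fixed number of sources, overlapping sequences of nested communities can be found in polynomial time when they fit the weights exactly, and their maximum error can be approximated within a constant. Under ETH the exponent is $2^{\Theta(r)}$, and least squares has no polynomial-time approximation with ratio $n^{o(1)}$ once $r\ge73$.

Several gaps remain. Our algorithm is not practical. For the maximum error and fixed $r\ge3$, the best polynomial-time ratio lies between $2$ and $2r+5$, unless P = NP. For least squares we prove only the ratio $O(r^2n^2)$. We do not know whether ratio $n^\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$, or whether two or three sources admit a constant ratio.

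## References

1. S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.
2. F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019.
3. R. Belmonte and M. Vatshelle. Graph classes with structured neighborhoods and algorithmic applications. *Theoretical Computer Science*, 511, 2013.
4. R. Belohlavek. Optimal decompositions of matrices with entries from residuated lattices. *Journal of Logic and Computation*, 22(6), 2012.
5. H. L. Bodlaender, C. Groenland, H. Jacob, L. Jaffke, and P. T. Lima. XNLP-completeness for parameterized problems on graphs with a linear structure. In *IPEC*, 2022.
6. J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 72(8), 2006.
7. M. Cygan, M. Pilipczuk, and M. Pilipczuk. Known algorithms for edge clique cover are probably optimal. *SIAM Journal on Computing*, 45(1), 2016.
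8. J. Orlin. Contentment in graph theory: covering graphs with cliques. *Indagationes Mathematicae*, 80(5), 1977.
9. F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Transactions on Algorithms*, 16(1), 2020.
10. J. Gramm, J. Guo, F. Hüffner, and R. Niedermeier. Data reduction and exact algorithms for clique cover. *ACM Journal of Experimental Algorithmics*, 13, 2008.
11. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4), 2001.
12. K. H. Kim and F. W. Roush. Generalized fuzzy matrices. *Fuzzy Sets and Systems*, 4(3), 1980.
13. E. Sanchez. Resolution of composite fuzzy relation equations. *Information and Control*, 30(1), 1976.
14. Y. Shitov. The complexity of tropical matrix factorization. *Advances in Mathematics*, 254, 2014.
15. N. Tatti. Density-friendly graph decomposition. *ACM TKDD*, 13(5), 2019.
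16. N. Tatti and A. Gionis. Discovering nested communities. In *ECML PKDD*, 2013. arXiv:1902.01483.
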